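\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,bm,cite}

\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Def}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{{\sf Pr}}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\z}{\bm z}
\newcommand{\bPhi}{\bm\Phi}
\newcommand{\tX}{\underline{\bm X}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cE}{{\cal E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\minimize}{minimize}

\begin{document}

\title{On Recoverability of Low CP Rank Tensors from\\ Subgaussian Measurements at the Parameter Count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of an $I_1\times\cdots\times I_N$ tensor of canonical polyadic (CP) rank at most $F$ from $M$ linear measurements with i.i.d.\ subgaussian coefficients, e.g., random signs. The model has $d=F(\sum_nI_n-N+1)$ free parameters. Existing guarantees for this class of measurements require $M$ to be a constant multiple of $d$ times a logarithm. We show that, for each fixed order $N$, $M=d+O(1)$ measurements suffice, and that the failure probability is exponentially small in $M$. The overhead does not depend on the rank, the side lengths or the tensor, and nothing is assumed about the latent factors. With $2d+O(1)$ measurements, all tensors of rank at most $F$ are recovered simultaneously. If the order grows, $O(d)$ measurements suffice, with a constant independent of $N$. In general, fewer than $d$ measurements do not suffice. The main step of the proof bounds the number of integer points near a polynomial image, without any dependence on the ambient dimension.
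\end{abstract}

\section{Introduction}
Suppose that a signal $\x\in\R^J$ is observed through
\[
\y=\bPhi\x,\qquad \bPhi\in\R^{M\times J},\quad M\ll J.
\]
The observations can determine $\x$ only if it is known to belong to a small model. Sparse vectors \cite{foucart} and low-rank matrices \cite{recht} are the classical examples. For multiway data, a natural model is the \textit{canonical polyadic decomposition} (CPD). In each case, the number $d$ of free parameters is the benchmark for the number of measurements.

For the CPD model, two kinds of guarantees are available. The first kind is algebraic. It reaches the benchmark up to one measurement, but it requires $\bPhi$ to be generic, or drawn from a continuous distribution \cite{bousse,breiding}. It says nothing about a matrix of random signs, or any other quantized design, since a finite family of matrices has Lebesgue measure zero. The second kind rests on the \textit{restricted isometry property} (R.I.P.) and covers all subgaussian matrices. Ibrahim, Fu and Li \cite{ibrahim} gave the bound $M=O(d\log(N\tau))$ for tensors of order $N$ whose latent factors have condition number at most $\tau$. The later results of Zhang and Kileel \cite{zk1,zk2} give $M=O(d\log d)$ with no conditioning assumption.

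In this work, we show that subgaussian matrices nearly attain the algebraic count. Any given tensor of low CP rank is recovered with high probability from
\[
d+1+\min\{C(d+1),\,N^C\}
\]
measurements, where $C$ depends only on the subgaussian parameter. For a fixed order, the multiplicative loss in the R.I.P.\ bounds thus becomes an additive constant. For an arbitrary order, the logarithm and the condition number both disappear.

A near-isometry cannot be expected with so few measurements. We prove a one-sided bound instead, following the method that Rudelson and Vershynin developed for the smallest singular value \cite{rv08,rv09}. That method counts integer points in the ambient space. Here the ambient dimension $J$ is far larger than $M$, so this count is too large to be used. Our main technical contribution is a replacement that involves only the number of parameters and the degree of the model.

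\section{Problem Statement and Background}
\subsection{Tensor Preliminaries}
Throughout, $N\ge2$, $I_n\geq 2$ and $F\ge1$. The set $\cS_F$ of tensors of CP rank at most $F$ consists of all
\begin{equation}\label{eq:cpd}
\tX=\sum_{f=1}^F\bm A_{(1)}(:,f)\circ\cdots\circ\bm A_{(N)}(:,f),\qquad \bm A_{(n)}\in\R^{I_n\times F},
\end{equation}
where $\circ$ is the outer product. Put
\[
J=\prod_{n=1}^NI_n,\qquad d=F\Big(\sum_{n=1}^NI_n-N+1\Big).
\]
Thus $d$ counts the entries of the latent factors, less the $N-1$ scaling ambiguities of each term. We will use the elementary bounds
\begin{equation}\label{eq:elem}
N\le d,\qquad I_n\le d,\qquad \textstyle\sum_nI_n\le2d,\qquad F\log J\le d.
\end{equation}
The last one follows from $\log I_n\le I_n-1$. Splitting the modes into two groups unfolds a tensor into a matrix, and every unfolding of a tensor in $\cS_F$ has rank at most $F$.

We identify tensors with vectors in $\R^J$ and write $\|\cdot\|$ for the Euclidean (Frobenius) norm. A \textit{cone} is a set closed under multiplication by real scalars. A set is \textit{$r$-separated} if its distinct points are at distance at least $r$. An \textit{$r$-net} of $\cT$ is a subset of $\cT$ that comes within distance $r$ of every point of $\cT$. A maximal $r$-separated subset is an $r$-net.

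\subsection{The Compressed Tensor Recovery Problem}
We observe $\y={\cal A}(\tX_\natural)=\bPhi\,{\rm vec}(\tX_\natural)$ for some $\tX_\natural\in\cS_F$. The entries of $\sqrt M\,\bPhi$ are independent copies of a random variable $\xi$ with
\begin{equation}\label{eq:subg}
\E\xi=0,\qquad \E\xi^2=1,\qquad \E e^{t\xi}\le e^{\alpha t^2/2}\quad(t\in\R).
\end{equation}
This is the model of \cite{ibrahim}, with the variance normalization made explicit. Random signs satisfy \eqref{eq:subg} with $\alpha=1$. We also use the same recovery criterion:
\begin{equation}\label{eq:crit}
\boxed{\ \minimize_{\tX}\ \|\y-{\cal A}(\tX)\|^2\quad\text{subject to}\quad\tX\in\cS_F.\ }
\end{equation}
We say that $\tX_\natural$ is \textit{recovered} if it is the only optimal solution of \eqref{eq:crit}. The question is how small $M$ can be. The cost of solving \eqref{eq:crit} is not considered here.

\subsection{Related Work}
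\subsubsection{Matrices and Other Tensor Formats}
For Gaussian measurements, Eldar, Needell and Plan \cite{eldar} showed that a fixed low-rank matrix is determined by one measurement more than its number of parameters. Mu et al.\ \cite{mu} gave a Gaussian bound of the order of the parameter count for Tucker tensors. For subgaussian measurements, Rauhut, Schneider and Stojanac \cite{rauhut} proved the R.I.P.\ in the Tucker, hierarchical Tucker and tensor train formats.

\subsubsection{CP Tensors}
Sidiropoulos and Kyrillidis \cite{sidiropoulos} treated sparse latent factors. Bouss\'e et al.\ \cite{bousse} treated continuously distributed factors and sensing matrices. Breiding et al.\ \cite{breiding} showed that $d+1$ generic measurements identify a generic point of any irreducible algebraic model of dimension $d$.

For subgaussian matrices, Grotheer et al.\ \cite{grotheer} proved an R.I.P.\ for tensors with bounded factors. The result that we improve is \cite[Theorem~1]{ibrahim}. It asserts recovery with probability at least $1-\eta$ when the condition number of $\tX_\natural$ is at most $\tau$ and
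\begin{equation}\label{eq:old}
M>C\alpha^2\max\Big\{\Big(1+2F\sum_nI_n\Big)\log(3(N+1)\tau),\ \log(\eta^{-1})\Big\}.
\end{equation}
Zhang and Kileel removed the conditioning assumption by bounding covering numbers of polynomial images \cite{zk1}. They then sharpened their estimate using norming sets \cite[Example~2.9]{zk2}, which gives $M=O(d\log d+\log(\eta^{-1}))$ in our setting. To our knowledge, this is the best published bound that covers all of $\cS_F$ and all subgaussian laws.

\subsubsection{Discrete Random Systems}
The split into compressible and incompressible vectors, the least common denominator, and the union bound over its level sets are taken from \cite{rv08,rv09}. The logarithmic form of the least common denominator is adapted from \cite{vershynin}. For nonlinear equations, Kozma and Zeitouni \cite{kozma} showed that overdetermined systems with random sign coefficients have no solution with high probability, when the number of variables is fixed and the degree grows. Nguyen \cite{nguyen} bounded the condition number of $n-1$ subgaussian forms in $n$ variables. Neither result covers the CPD model.

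\section{Main Result}
\subsection{Recoverability under a Lower R.I.P.}
Only the lower half of the R.I.P.\ is needed for recovery, and its constant may be small.

\begin{Def}[Lower R.I.P.]
The matrix $\bPhi$ satisfies the lower R.I.P.\ on a cone $\cV$ with constant $\gamma>0$ if $\|\bPhi\x\|\ge\gamma\|\x\|$ for all $\x\in\cV$.
\end{Def}

\begin{Lemma}\label{lem:rec}
Let $\tX_\natural\in\cS_F$, and let $\bPhi$ satisfy the lower R.I.P.\ with constant $\gamma$ on a cone containing $\cS_F-\tX_\natural$. Then $\tX_\natural$ is recovered. For noisy data $\y={\cal A}(\tX_\natural)+\bm e$, every $\tX\in\cS_F$ with $\|\y-{\cal A}(\tX)\|\le\|\bm e\|$ satisfies $\|\tX-\tX_\natural\|\le2\|\bm e\|/\gamma$.
\end{Lemma}
{\it Proof}: For such an $\tX$, we have $\gamma\|\tX-\tX_\natural\|\le\|{\cal A}(\tX-\tX_\natural)\|\le2\|\bm e\|$. The case $\bm e=\bm0$ gives the first claim. \hfill$\square$

\begin{Theorem}\label{thm:main}
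There is a constant $C$, depending only on $\alpha$, with the following property. Consider either of two settings:
\begin{enumerate}
\item[(a)] $\tX_\natural\in\cS_F$ is arbitrary and fixed, $\cV=\{\tX-t\tX_\natural:\tX\in\cS_F,\ t\in\R\}$, and $m=d+1$;
\item[(b)] $\cV=\cS_{2F}$ and $m=2d$.
\end{enumerate}
Let $0<\eta<1$, and assume that
\begin{equation}\label{eq:main}
M\ge\max\Big\{m+\min\{Cm,N^C\},\ C\log(\eta^{-1})\Big\}.
\end{equation}
Then, with probability at least $1-\eta$, the matrix $\bPhi$ satisfies the lower R.I.P.\ on $\cV$ with constant
\[
\gamma=N^{-CM/(M-m)}.
\]
On this event, criterion \eqref{eq:crit} recovers the given $\tX_\natural$ in setting (a), and it recovers every $\tX_\natural\in\cS_F$ in setting (b).
\end{Theorem}

For example, a third-order tensor is recovered from $F(I_1+I_2+I_3-2)+O(1)$ random sign measurements, where $O(1)$ is an absolute constant. The rank may exceed the side lengths, the factors may be discrete or nearly collinear, and the CPD need not be unique. For every order, \eqref{eq:main} holds with $M=O(d+\log(\eta^{-1}))$, which removes the factor $\log(3(N+1)\tau)$ from \eqref{eq:old}.

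The theorem also gives stability. If, in addition, $M\ge(1+\varepsilon)m$ with $0<\varepsilon\le1$, then the noise amplification in Lemma~\ref{lem:rec} is at most $2N^{2C/\varepsilon}$. This bound does not depend on the size, rank or conditioning of the tensor.

\subsection{Proof of Theorem 1}
We state four propositions, which are proved in the appendices, and then combine them. The symbol $C_\alpha$ denotes a constant that depends only on $\alpha$ and may change from line to line.

\begin{Def}
A subset of a Euclidean space is an $(m,N)$-set if it is contained in the union of at most $e^m$ images of $\R^m$ under polynomial maps of degree at most $N$.
\end{Def}
Subsets and affine images of $(m,N)$-sets are $(m,N)$-sets. The product of two of them is a $(2m,N)$-set.

Each term of \eqref{eq:cpd} can be written so that its factors in modes $2,\ldots,N$ each have an entry equal to one. By \eqref{eq:elem}, the positions of these entries can be chosen in at most $J^F\le e^d$ ways, and each choice leaves $d$ free entries. Hence $\cS_F$ is a $(d,N)$-set. In both settings of the theorem, $\cV$ is therefore a cone, an $(m,N)$-set, and a subset of $\cS_{2F}$.

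The first proposition is an auxiliary entropy bound of the type studied in \cite{yomdin,zk1}.

\begin{Prop}\label{prop:pack}
There is an absolute constant $C_0\geq1$ such that the following holds with $D=C_0N^2$.
\begin{enumerate}
\item[(i)] For every integer $m\geq1$ and all $R\ge r>0$, an $r$-separated $(m,N)$-set inside a ball of radius $R$ has at most $(DR/r)^m$ points.
\item[(ii)] If $M\ge m$, there is a number $1\le\Lambda\le C_\alpha\sqrt{\log N}$ such that the event
\[
\cE=\big\{\|\bPhi(\x-\x')\|\le\Lambda\|\x-\x'\|\ \text{ for all }\x,\x'\in\cV\big\}
\]
has probability at least $1-e^{-M}$.
\end{enumerate}
\end{Prop}

In the usual R.I.P.\ argument, this bound would lead only to $M=O(d\log N)$. To do better, we need much finer nets. With discrete $\xi$, however, the probability that $\|\bPhi\x\|\le r$ stops decreasing with $r$ if $\x$ is nearly sparse or nearly proportional to an integer vector. We must show that $\cV$ contains few vectors of these two kinds.

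Let $s=\lceil\sqrt m\rceil$ and $0<\theta<1$. Call a unit vector \textit{compressible} if it is within distance $\theta$ of a vector with at most $s$ nonzero entries, and \textit{incompressible} otherwise.

\begin{Prop}\label{prop:comp}
The compressible unit vectors of $\cS_{2F}$ can be covered by at most $e^H$ balls of radius $3\theta$, where
\[
H=\min\{2F,s\}\log J+s\log(3s/\theta)+s\lceil2\log_2s\rceil\log(2d).
\]
\end{Prop}

Next, let $\beta\ge2$ be the constant supplied by Proposition~\ref{prop:small} below. Put $L_0=m^{1/4}/2$ and $\rho(u)=\sqrt{\beta\log(2+u)}$, so that $\rho(u)\ge1$ for $u\geq0$. The \textit{least common denominator} of a unit vector $\x$ is
\[
L(\x)=\min\{u\ge L_0:\ \dist(u\x,\Z^J)\le\rho(u)\}.
\]
The minimum exists because the set is closed and contains all large $u$.

\begin{Prop}\label{prop:small}
There are constants $\beta\ge2$, $0<c_1<1$ and $C_1\ge1$, depending only on $\alpha$, such that:
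\begin{enumerate}
\item[(i)] every unit vector $\x$ satisfies $\Prob(\|\bPhi\x\|\le c_1)\le e^{-c_1M}$;
\item[(ii)] every incompressible $\x$ satisfies $\Prob(\|\bPhi\x\|\le\varepsilon)\le(C_1\varepsilon/\theta)^M$ for all $\varepsilon\ge1/L(\x)$.
\end{enumerate}
\end{Prop}

The last proposition is the key estimate. It improves Proposition~\ref{prop:pack}(i) for points near the integer lattice, through the factor $K^{-m/2}$.

\begin{Prop}\label{prop:lattice}
Let $\cV\subseteq\R^J$ be any $(m,N)$-set. Let $K\ge1$, $\rho>0$ and $R$ satisfy
\begin{equation}\label{eq:cond}
26K\rho\le\sqrt m,\qquad R\ge12K^2\rho.
\end{equation}
Then every $12\rho$-separated subset of $\{\x\in\cV:\|\x\|\le R,\ \dist(\x,\Z^J)\le\rho\}$ has at most
\[
\Big(\frac{24D^3}{\sqrt K}\cdot\frac R\rho\Big)^m
\]
points.
\end{Prop}

\paragraph{Two net bounds.}
Set $\theta=c_1/(12\Lambda)$ and $b=2C_1\Lambda/\theta$, so that $1\le b\le C_\alpha\log N$. Let $\cT$ be a set of unit vectors of $\cV$. On $\cE$, moving from $\x\in\cT$ to the nearest point of an $r$-net of $\cT$ changes $\|\bPhi\x\|$ by at most $\Lambda r$. If $\cT$ has a $6\theta$-net with $n$ points, then Proposition~\ref{prop:small}(i) gives
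\begin{equation}\label{eq:net1}
\Prob\big(\cE\text{ and }\|\bPhi\x\|\le c_1/2\text{ for some }\x\in\cT\big)\le ne^{-c_1M}.
\end{equation}
Suppose instead that all $\x\in\cT$ are incompressible with $L(\x)\ge1/r$, and that $\cT$ has an $r$-net with $n$ points. Then Proposition~\ref{prop:small}(ii), with $\varepsilon=2\Lambda r$, gives
\begin{equation}\label{eq:net2}
\Prob\big(\cE\text{ and }\|\bPhi\x\|\le r\text{ for some }\x\in\cT\big)\le n(br)^M.
\end{equation}
By Proposition~\ref{prop:comp}, the compressible vectors of $\cV$ have a $6\theta$-net with at most $e^H$ points. By \eqref{eq:elem},
\begin{equation}\label{eq:H}
H\le\min\{2m,\ sN\log m\}+C_\alpha\sqrt m\log^2m.
\end{equation}
We now distinguish two cases, using a large constant $a=a(\alpha)$.

\paragraph{Case 1: $m\ge N^a$ and $M-m\ge N^a$.}
In this case, the constants $C_\alpha$ do not depend on $a$. By \eqref{eq:H}, $H\le C_\alpha m^{1/2+1/a}\log^2m$. Since $m\ge2^a$, this is at most $c_1M/2$ when $a$ is large. For the compressible vectors, the right side of \eqref{eq:net1} is thus at most $e^{-c_1M/2}$.

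For the incompressible vectors, define
\[
L_*=(eDb)^{M/(M-m)},\qquad K=(1152\,eD^3b)^2\le N^{C_\alpha}.
\]
Those with $L(\x)\ge L_*$ have a $(1/L_*)$-net with at most $(DL_*)^m$ points. For them, the right side of \eqref{eq:net2} is at most
\[
(DL_*)^m(b/L_*)^M\le(Db)^ML_*^{-(M-m)}=e^{-M}.
\]
Each remaining incompressible vector of $\cV$ belongs to a level set
\[
\cT_L=\{\x\in\cV\text{ incompressible}:L\le L(\x)<2L\},\qquad L=2^jL_0<L_*,\quad j=0,1,\ldots
\]
Fix such an $L$, and let $\rho=\rho(2L)$ and $R=2L$. We verify \eqref{eq:cond} for large $a$. First, $\rho^2\le\rho(2L_*)^2\le C_\alpha\frac{M}{M-m}\log N$, and
\begin{equation}\label{eq:overhead}
\frac{(26K)^2\rho(2L_*)^2}{m}\le N^{C_\alpha}\Big(\frac1m+\frac1{M-m}\Big)\le2N^{C_\alpha-a}\le1.
\end{equation}
Second, $L\ge N^{a/4}/2\ge1$ and $\rho\le C_\alpha\sqrt L$, so $L/\rho\ge N^{a/8}/C_\alpha\ge6K^2$.

The points $L(\x)\x$ with $\x\in\cT_L$ belong to $\cV$, have norm in $[L,2L)$, and lie within $\rho$ of $\Z^J$. Take a maximal $12\rho$-separated subset of these points and normalize it. Since
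$\big\|\bm u/\|\bm u\|-\bm v/\|\bm v\|\big\|\le2\|\bm u-\bm v\|/\|\bm u\|$,
the result is an $r$-net of $\cT_L$ with $r=24\rho/L$. By Proposition~\ref{prop:lattice}, its size is at most
\[
\Big(\frac{48D^3L}{\sqrt K\rho}\Big)^m=\Big(\frac{1152D^3}{\sqrt K\,r}\Big)^m=(ebr)^{-m}.
\]
Moreover, $1/L\le r\le4/K^2\le1/(eb)$. Hence \eqref{eq:net2} applies to $\cT_L$, and its right side is at most $e^{-m}(br)^{M-m}\le e^{-M}$.

By \eqref{eq:overhead}, $\log L_*\le m$, so there are at most $2m$ level sets. Each of them has $r\ge1/L_*$. Adding the probability that $\cE$ fails, we obtain the lower R.I.P.\ with constant $\min\{c_1/2,1/L_*\}$, except with probability at most
\begin{equation}\label{eq:fail}
e^{-c_1M/2}+(2M+2)e^{-M}.
\end{equation}

\paragraph{Case 2: $m<N^a$ and $M\ge a'm$.}
Here $a'=a'(\alpha)$ is another large constant. By \eqref{eq:H}, $H\le C_\alpha m\le c_1M/2$, so the compressible vectors are handled as before.

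Since $N\le m$, there is an $m_0=m_0(\alpha)\ge e^{16}$ such that $DL_0\le m^3$ and $b/L_0\le m^{-1/8}$ whenever $m\ge m_0$. For such $m$, apply \eqref{eq:net2} to all incompressible vectors of $\cV$, with $r=1/L_0$. If $a'\ge48$, its right side is at most
\[
(DL_0)^m(b/L_0)^M\le m^{3m-M/8}\le e^{-M}.
\]
If $m<m_0$, then by Proposition~\ref{prop:pack}(i) the set of all unit vectors of $\cV$ has a $6\theta$-net with at most $C_\alpha\le e^{c_1M/2}$ points, and \eqref{eq:net1} alone suffices. Either way, the lower R.I.P.\ holds with constant $\min\{c_1/2,N^{-a/4}\}$, and the failure probability is at most \eqref{eq:fail}.

\paragraph{Choice of $C$.}
Take $C\ge\max\{a',a+\log_2a'\}$. Then \eqref{eq:main} places us in Case 1 if $m\ge N^a$, and in Case 2 otherwise. It also implies $M\ge C$. After enlarging $C$, the quantity \eqref{eq:fail} is at most $e^{-M/C}\le\eta$, and the lower R.I.P.\ constants of both cases are at least $N^{-CM/(M-m)}$. Lemma~\ref{lem:rec} completes the proof. \hfill$\square$

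\section{Tightness of the Bound}
We now show that the leading term $d$ in setting (a) cannot be lowered, and that the overhead must depend on the order.

\begin{Prop}\label{prop:lower}
\begin{enumerate}
\item[(i)] Let $d_1=\sum_nI_n-N+1$, and suppose that $F\le J/d_1-d_1$ and $M<d$. For every $\bPhi$, recovery fails for Lebesgue-almost every choice of the latent factors of $\tX_\natural$.
\item[(ii)] For every $\lambda\ge1$, there is a three-valued law satisfying \eqref{eq:subg} for some $\alpha$, with the following property. Let $I_1=\cdots=I_N=2$, $F=2$ and $M\le\lambda d$. With probability tending to one as $N\to\infty$, no rank-one tensor is recovered.
\end{enumerate}
\end{Prop}
{\it Proof}: (i) Let $f$ be the map \eqref{eq:cpd} from factors to tensors. Blomenhofer and Casarotti \cite[Theorem~4.8]{blomenhofer} proved that the complex tensors of rank at most $F$ form a set of dimension $d$ when $F\le J/d_1-d_1$. Thus some $d\times d$ minor of the Jacobian of $f$ is a nonzero polynomial. Outside a null set, the Jacobians of $f$ and ${\cal A}\circ f$ have locally constant ranks, the first equal to $d$ and the second at most $M$. Near such a point, the level set of ${\cal A}\circ f$ is a manifold whose tangent space is strictly larger than the kernel of the Jacobian of $f$. Hence $f$ is not constant on it.

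(ii) Let $q=2^{-1/(4\lambda)}$. Let $\xi=0$ with probability $q$, and $\xi=\pm(1-q)^{-1/2}$ with equal probabilities otherwise. Since $d=2(N+1)$, each of the $2^N$ independent columns of $\bPhi$ vanishes with probability $q^M\ge2^{-(N+1)/2}$. So some column vanishes, except with probability at most $\exp(-2^{(N-1)/2})$. Changing the corresponding entry of a rank-one tensor gives a different element of $\cS_2$ with the same measurements. \hfill$\square$

\medskip
For fixed $N\ge3$ and equal side lengths tending to infinity, part (i) covers all ranks with $d\le(1-o(1))J$. In this whole range, Theorem~\ref{thm:main}(a) is optimal up to an additive constant. Part (ii) shows that an overhead proportional to $d$ can be necessary when the order is large.

\section{Conclusion}
For tensors of fixed order, every subgaussian sensing ensemble recovers a tensor of low CP rank from the number of parameters plus a constant number of measurements. For an arbitrary order, a constant multiple of the number of parameters is enough. Neither statement needs an assumption on the latent factors. The constants produced by the proof are large, and we have not optimized them. We do not know whether exactly $d+1$ random sign measurements suffice for every fixed tensor when the order is fixed and the side lengths grow.

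\appendix
\section{Proof of Proposition \ref{prop:pack}}
We use Warren's theorem \cite{warren}: if $\ell\ge m$, then $\ell$ real polynomials of degree at most $N$ in $m$ variables realize at most $(4eN\ell/m)^m$ sign patterns in $\{-,+\}^\ell$. The bound remains true if zero is counted as positive. To see this, pick one point for each pattern and add a small positive constant to every polynomial.

\medskip\noindent{\it Part (i).}
By scaling, assume $r=1$. It suffices to consider a finite $1$-separated $(m,N)$-set $P$ and to bound the finite number
\[
\kappa=\sup_{\z,\ T\ge1}\ T^{-m}\,|P\cap B(\z,T)|,
\]
where $B(\z,T)$ is the closed ball. Fix a nonempty $Q=P\cap B(\z,T)$. Let $\bm G$ be a standard Gaussian matrix with $q=2m$ rows. Call $\x\in Q$ \textit{good} if $\|\bm G(\x-\z)\|\le2T\sqrt q$. By Markov's inequality, each point is good with probability at least $3/4$. Partition $\R^q$ into a grid of half-open cubes of side $h\le1$, called cells, and assign to $\x$ the cell containing $\bm G(\x-\z)$.

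We first count the cells occupied by good points. A ball of radius $2T\sqrt q$ meets at most $13^q$ cubes of a grid of side $T$. Indeed, those cubes lie in a ball of radius $3T\sqrt q$, whose volume is at most $(3\sqrt{2\pi e}\,T)^q$. Within one such cube, the cell of a point is determined by the signs of at most $q(T/h+1)\le4mT/h$ affine functions. Apply Warren's theorem to each of the at most $e^m$ parametrizations. For every $\bm G$, the good points occupy at most
\[
13^{2m}e^m(16eNT/h)^m=(C_2NT/h)^m
\]
cells, where $C_2$ is an absolute constant.

Next, distinct $\x,\x'\in Q$ share a cell with probability at most $(h/\|\x-\x'\|)^{2m}$. Fix $\x$ and sum over the shells $2^j\le\|\x-\x'\|<2^{j+1}$. The expected number of points of $Q$ in the cell of $\x$ is at most
\[
1+\sum_{j\ge0}\kappa\,2^{(j+1)m}(h2^{-j})^{2m}\le1+2\kappa(2h^2)^m.
\]
By Cauchy--Schwarz, the square of the number of good points is at most the number of cells they occupy times the number of ordered pairs that share a cell. Taking expectations and using Jensen's inequality, we get
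\[
\tfrac12|Q|^2\le(C_2NT/h)^m\,|Q|\,\big(1+2\kappa(2h^2)^m\big).
\]
Taking the supremum over balls gives $\kappa\le2(C_2N/h)^m+4\kappa(2C_2Nh)^m$. With $h=1/(16C_2N)$, the last term is at most $\kappa/2$. Hence $\kappa\le(64C_2^2N^2)^m$.

\medskip\noindent{\it Part (ii).}
A $\frac12$-net of the unit sphere of $\R^M$, together with \eqref{eq:subg}, shows that each fixed $\bm v$ satisfies
\[
\Prob(\|\bPhi\bm v\|>u\|\bm v\|)\le5^Me^{-Mu^2/(8\alpha)},\qquad u>0.
\]
The cone $\cV-\cV$ is a $(2m,N)$-set. For $j\ge1$, let $P_j$ be a $2^{-j}$-net of its intersection with the unit ball, with $|P_j|\le(D2^j)^{2m}$, and let $P_0=\{\bm0\}$. Every point of that intersection is a sum $\sum_{j\ge1}\bm v_j$ with $\bm v_j\in P_j-P_{j-1}$ and $\|\bm v_j\|\le3\cdot2^{-j}$. Set
\[
u_j^2=8\alpha\big(\log5+4\log(D2^j)+1+j\big).
\]
Since $M\ge m$, the probability that $\|\bPhi\bm v\|>u_j\|\bm v\|$ for some $\bm v\in P_j-P_{j-1}$ is at most $e^{-M-j}$. Summing over $j$ proves the claim with $\Lambda=3\sum_j2^{-j}u_j$. \hfill$\square$

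\section{Proof of Proposition \ref{prop:comp}}
Let $\x\in\cS_{2F}$ be compressible. There is a set $S$ of at most $s$ multi-indices such that the restriction $\x_S$ satisfies $\|\x-\x_S\|\le\theta$. Let $h=\lceil2\log_2s\rceil$. Join two elements of $S$ if they differ in at most $h$ modes, and call the connected components of this graph \textit{clusters}.

Assign each mode to the rows or to the columns of an unfolding by a fair coin. Two indices in different clusters differ in at least $h+1$ modes, so they share a row or a column with probability at most $2^{-h}\le s^{-2}$. There are fewer than $s^2$ such pairs. Hence, in some unfolding, different clusters use disjoint rows and disjoint columns. There, $\x_S$ is block diagonal up to permutations, with one block for each cluster.

The same unfolding of $\x$ has rank at most $2F$. By the Eckart--Young theorem, the squared singular values of $\x_S$ beyond the $2F$ largest sum to at most $\theta^2$. The $2F$ largest come from at most $k=\min\{2F,s\}$ blocks. Let $S'$ be the union of the corresponding clusters. Then $\|\x_S-\x_{S'}\|\le\theta$, so $\|\x-\x_{S'}\|\le2\theta$.

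The set $S'$ can be listed, with repetitions allowed, as $k$ arbitrary indices followed by $s$ indices that each differ from an earlier one in at most $h$ modes. At most $(\sum_nI_n)^h\le(2d)^h$ indices differ from a given one in at most $h$ modes. So there are at most $J^k(s(2d)^h)^s$ possible sets $S'$. For each of them, the unit ball of $\R^{S'}$ contains $\x_{S'}$ and is covered by $(3/\theta)^s$ balls of radius $\theta$. Multiplying the two counts gives $e^H$. \hfill$\square$

\section{Proof of Proposition \ref{prop:small}}
The argument follows \cite{rv08,rv09,vershynin}. For a unit vector $\x$, let $Y=\sum_jx_j\xi_j$, where the $\xi_j$ are independent copies of $\xi$. Then $M\|\bPhi\x\|^2$ is a sum of $M$ independent copies of $Y^2$.

\medskip\noindent{\it Part (i).}
We have $\E Y^2=1$ and $\E Y^4\le C_\alpha$. By the Paley--Zygmund inequality, $\Prob(Y^2\ge1/2)\ge1/C_\alpha$. Thus $\E e^{-Y^2}\le e^{-2c_1}$ for some $c_1=c_1(\alpha)\in(0,1)$. Markov's inequality gives $\Prob(\|\bPhi\x\|\le c_1)\le e^{c_1^2M-2c_1M}\le e^{-c_1M}$.

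\medskip\noindent{\it Part (ii).}
Let $\bar\xi$ be the difference of two independent copies of $\xi$. Since $\E\bar\xi^2=2$ and $\E\bar\xi^4\le C_\alpha$, the Paley--Zygmund and Chebyshev inequalities give constants $\beta\ge2$ and $B\ge1$, depending only on $\alpha$, with
\[
\Prob(1\le|\bar\xi|\le B)\ge1/\beta.
\]
Let $\chi(t)=\E e^{2\pi itY}$. Apply $|w|\le e^{-(1-|w|^2)/2}$ to each factor of $\chi$, and then use $1-\cos(2\pi u)\ge8\dist(u,\Z)^2$. This gives
\begin{equation}\label{eq:char}
|\chi(t)|\le\exp\Big(-\frac12\sum_j\E\big[1-\cos(2\pi t\bar\xi x_j)\big]\Big)\le\exp\big(-4\,\E\dist(t\bar\xi\x,\Z^J)^2\big).
\end{equation}

Let $\x$ be incompressible. Outside its $s$ entries of largest magnitude, its entries have magnitude at most $s^{-1/2}$ and total norm more than $\theta$. Since $L_0\le\sqrt s/2$, we get $\dist(u\x,\Z^J)\ge\theta u$ for $0\le u\le L_0$. Together with the definition of $L(\x)$, this shows that
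\[
\dist(u\x,\Z^J)\ge\min\{\theta u,\rho(u)\},\qquad0\le u<L(\x).
\]
The right side increases with $u$. Restricting the expectation in \eqref{eq:char} to $1\le|\bar\xi|\le B$ therefore yields
\[
|\chi(t)|\le e^{-4\theta^2t^2/\beta}+(2+|t|)^{-4},\qquad|t|<L(\x)/B.
\]
The integral of this bound over $\R$ is at most $C_\alpha/\theta$.

Esseen's inequality \cite{esseen} states that $\Prob(|Y|\le\varepsilon)$ is at most an absolute constant times $\varepsilon\int_{-1/\varepsilon}^{1/\varepsilon}|\chi(t)|\,dt$. Hence $\Prob(|Y|\le\varepsilon)\le C_\alpha\varepsilon/\theta$ for $\varepsilon\ge B/L(\x)$. By monotonicity, the same holds for $\varepsilon\ge1/L(\x)$ after multiplying the constant by $B$. For such $\varepsilon$,
\[
\E e^{-Y^2/\varepsilon^2}=\int_0^\infty2ue^{-u^2}\Prob(|Y|\le u\varepsilon)\,du\le\frac{C_\alpha\varepsilon}\theta\int_0^\infty2u\max\{1,u\}e^{-u^2}du.
\]
The last integral is finite. Markov's inequality now gives $\Prob(\|\bPhi\x\|\le\varepsilon)\le(e\,\E e^{-Y^2/\varepsilon^2})^M\le(C_1\varepsilon/\theta)^M$. \hfill$\square$

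\section{Proof of Proposition \ref{prop:lattice}}
The idea is to count pairs of nearby points in two ways. A set $Q$ of small diameter near the lattice has about $|Q|^2$ well separated differences. On the other hand, a location in $\cV$ together with a difference is described by only $2m$ parameters. So large sets $Q$ cannot occur at many locations.

The first fact is the following lemma. It is a noise-tolerant analogue of the classical bound on additive quadruples among vectors of small Hamming weight, which follows from Bonami's inequality \cite{bonami}.

\begin{Lemma}\label{lem:diff}
Let $Q\subset\R^J$ be a finite, nonempty, $12\rho$-separated set whose points lie within $\rho$ of $\Z^J$. Suppose that $\diam Q+2\rho\le\sqrt m$. Then there are at least $16^{-m}|Q|^2$ pairs $(\x,\x')\in Q^2$ whose differences $\x-\x'$ are at mutual distance at least $\rho$.
\end{Lemma}
{\it Proof}: Round each point of $Q$ to a nearest integer point. This gives a $10\rho$-separated set $Z$ with $|Z|=|Q|$. After an integer translation, $\bm0\in Z$. Then $\|\z\|_1\le\|\z\|^2\le m$ for all $\z\in Z$.

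Let $T$ be the number of quadruples in $Q^4$ with $\|\x_1-\x_2-\x_3+\x_4\|<\rho$. Consider one of them, with roundings $\z_1,\ldots,\z_4$, and put
\[
(\bm w_1,\bm w_2,\bm w_3,\bm w_4)=(\z_1,-\z_2,-\z_3,\z_4),\qquad\bm v=\sum_i\bm w_i.
\]
Then $\|\bm v\|<5\rho$. Write $\bm w_i$ as a sum of $\|\bm w_i\|_1$ signed standard basis vectors, called its \textit{tokens}. In each coordinate, use a fixed rule to match positive tokens with negative tokens for as long as possible. Two matched tokens belong to different $\bm w_i$, and exactly $|v_k|$ tokens remain unmatched in coordinate $k$. Let $\bm u_{ij}$ be the sum of the tokens of $\bm w_i$ that are matched with tokens of $\bm w_j$. Then
\[
\bm u_{ji}=-\bm u_{ij},\qquad\Big\|\bm w_i-\sum_{j\ne i}\bm u_{ij}\Big\|\le\|\bm v\|<5\rho.
\]
Since $Z$ is $10\rho$-separated, the triple $U_i=(\bm u_{ij})_{j\ne i}$ determines $\z_i$. So the six vectors $(\bm u_{ij})_{i<j}$ determine the quadruple. Also, $U_i$ takes at most $4^m|Q|$ values, because it is obtained by choosing $\z_i$ and distributing at most $m$ tokens into four classes.

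Now choose one of the $T$ quadruples uniformly at random. Each of the six vectors occurs, up to sign, in exactly two of the four triples. Shearer's inequality \cite{shearer} states that, in this situation, twice the entropy of the six-tuple is at most the sum of the entropies of the triples. Thus $2\log T\le4\log(4^m|Q|)$, that is, $T\le16^m|Q|^2$.

Finally, join two distinct elements of $Q^2$ if their differences are at distance less than $\rho$. The average degree $\Delta$ of this graph satisfies $\Delta+1=T/|Q|^2\le16^m$. By Tur\'an's theorem, the graph has an independent set of size at least $|Q|^2/(\Delta+1)$. \hfill$\square$

\medskip
We now prove the proposition. Let $r=12\rho$, and let $P$ be a nonempty $r$-separated set as in its statement. All packing bounds below come from Proposition~\ref{prop:pack}(i), which also shows that $P$ is finite.

Choose a maximal $(R/K)$-separated subset $\y_1,\ldots,\y_n$ of $P$, so that $n\le(DK)^m$. Partition $P$ into sets $P_i$ with $\y_i\in P_i\subseteq B(\y_i,R/K)$. By \eqref{eq:cond}, $R/K\ge Kr$. A maximal $Kr$-separated subset of $P_i$ therefore splits $P_i$ into at most $(DR/(K^2r))^m$ pieces, each of diameter at most $2Kr=24K\rho$. Let $Q_i$ be a largest piece. Then
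\begin{equation}\label{eq:P}
|P|\le\Big(\frac{DR}{12K^2\rho}\Big)^m\sum_{i=1}^n|Q_i|.
\end{equation}

Since $24K\rho+2\rho\le\sqrt m$, Lemma~\ref{lem:diff} selects at least $16^{-m}|Q_i|^2$ pairs from each $Q_i$. Send each selected pair to a point of $\R^{2J}$ by the linear map
\[
(\x,\x')\longmapsto\Big(\frac{\x}R,\ \frac{\x-\x'}{K\rho}\Big).
\]
The images form a $(2m,N)$-set inside the ball of radius $25$. Take a maximal $1/(2K)$-separated subset of the images, and call its points \textit{centers}. There are at most $(50DK)^{2m}$ centers. Assign each selected pair to a center at distance less than $1/(2K)$ from its image.

Two selected pairs from the same $Q_i$ receive different centers, because the second components of their images are at least $1/K$ apart. Moreover, if a pair from $Q_i$ is assigned to the center $(\bm c,\bm c')$, then $\|\y_i-R\bm c\|\le2R/K$. The points $\y_i$ are $(R/K)$-separated, so for a given center this holds for at most $(2D)^m$ indices $i$. Consequently,
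\[
16^{-m}\sum_{i=1}^n|Q_i|^2\le(2D)^m(50DK)^{2m}.
\]
By Cauchy--Schwarz and $n\le(DK)^m$,
\[
\sum_{i=1}^n|Q_i|\le\big(80000\,D^4K^3\big)^{m/2}\le\big(288\,D^2K^{3/2}\big)^m.
\]
Substituting this into \eqref{eq:P} gives $|P|\le\big(24D^3K^{-1/2}R/\rho\big)^m$. \hfill$\square$

\end{document}
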